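# The Price of Decision-Focused Uncertainty Sets in Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close robust optimization with a learned ellipsoidal uncertainty set can come to the chance-constrained optimum. The problem is convex, with $n$ decision variables and $m$ Gaussian parameters. Conservatism is measured by the factor by which the noise must be inflated before the optimum costs as much as the robust solution. At a fixed risk level, the set built from the exact moments, with the best radius, has a worst-case factor of order $\sqrt m$, already for $n=2$. We show that learning the center removes the dependence on $m$ and leaves $\sqrt n$, and that learning the shape as well leaves $n^{1/4}/\sqrt{\log n}$. The upper and lower bounds match up to universal constants, jointly in $n$, $m$, the number of constraints, and the risk level. The main step is topological: by Gromov's waist inequality, one decision solves so many robust problems that their uncertainty sets together cover the distribution. We also prove a distribution-free analogue of John's ellipsoid theorem with $n+1$ in place of $m$. Finally, we give a closed-form set that attains the exponent $1/4$ up to logarithms and a feasibility tolerance.

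## 1 Introduction

Robust optimization (RO) replaces a random constraint by the requirement that it hold throughout an uncertainty set (Ben-Tal et al., 2009). Ellipsoids are a standard choice. The estimate-then-optimize (ETO) approach takes their center and shape from the mean and covariance, and tunes only the radius.

Wang, Van Parys, and Stellato (2023) instead train the center and shape for the decision they produce. Such a *decision-focused* set need not contain the uncertain parameter with high probability. Only the robust solution must be feasible with high probability. They prove that training gains nothing for one linear constraint with Gaussian data, and exhibit a gain of 6.6% for two constraints. In their experiments, the center alone sometimes accounts for the gain, and sometimes the shape is needed.

This leaves the power of the method undetermined. How far can the best learned set be from the true optimum? How much can it gain over ETO, and what does the shape add to the center? Their conclusion also asks for the geometry of good sets, ideally in closed form.

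The obstacle is that a set of low coverage offers no evident protection. The optimizer sees the set, and may return a decision that is feasible there and almost nowhere else. A union bound excludes this when there are few linear constraints, but not for conic or recourse constraints. We show that the optimizer's ability to exploit the set is limited by its number of variables. With $n$ variables it can track a center in about $n$ coordinates, or a shape matrix in about $\sqrt n$ coordinates. Up to constants, it can do nothing worse.

### 1.1 Our contributions

- We determine the worst-case conservatism of four classes of ellipsoids: those with coverage, and those with a learned radius, center, or shape (Theorem 2.1).
- We show that, with a suitable center, the classical $\chi_m$ radius can be replaced by the $\chi_n$ radius (Theorem 3.2). The constraint may be any continuous function of the uncertainty, and the result is sharp up to one degree of freedom.
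- We show that any symmetric convex uncertainty set $K$ can be replaced by an ellipsoid inside $\sqrt{n+1}\,K$ whose robust solution is feasible on all of $K$ (Theorem 6.1). No factor below $\sqrt n-1$ works.
- We give a randomized contextual set in closed form, whose shape is the covariance plus a low-rank term (Theorem 7.1).

### 1.2 Related work

**Learning uncertainty sets.** Hong et al. (2021) learn a shape and calibrate it for coverage. Chenreddy and Delage (2024), Yeh et al. (2025), and Chen et al. (2026) train on the downstream cost while retaining coverage. Stratigakos et al. (2026) calibrate the size against constraint violations, and Kurtz and Van Parys (2026) observe well-performing sets that contain no data point. We know of no earlier bound, independent of both $m$ and the number of constraints, that compares the best ellipsoid with the chance-constrained optimum.

**Safe approximations.** Sets of low coverage protect a single constraint that is concave in the uncertainty (Ben-Tal et al., 2009; Bertsimas et al., 2018), and a union bound handles several. Together with coverage, this gives our upper bound for the radius class. For a quadratic constraint, Lubin et al. (2015) use the coverage radius and point to the lack of theory for a smaller one.

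**Scenario methods.** The scenario approach has guarantees that depend only on $n$ (Calafiore and Campi, 2005). They concern the convex hull of the scenarios, which can be less conservative than any ellipsoid. They do not pass to an enclosing ellipsoid, because enlarging a set changes the solution and can make it less safe. Measuring conservatism by noise inflation, and using concentration to get by with few samples, follow Nemirovski and Shapiro (2006). Section 7 also draws on the balls around samples of Erdoğan and Iyengar (2006) and the covering argument of Luedtke and Ahmed (2008).

**Convex geometry and topology.** John (1948) approximates a symmetric convex body by an ellipsoid within $\sqrt m$. Song (2026, Corollary 0.7) proves that $\sqrt{m/\log m}$ is the sharp factor for ellipsoids of large Gaussian measure. For fixed risk and unrestricted constraints, our bound for the coverage class is essentially his, and we include it for comparison. The waist inequality is due to Gromov (2003), and we use the statement in Klartag (2017).

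### 1.3 Layout of the paper

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 prove its upper bounds, and Section 5 its lower bounds. Section 6 removes the distributional assumption, and Section 7 gives the closed-form set. Standard estimates and the remaining proofs are in the appendices.

## 2 The optimization problem

We write $B$ for the Euclidean unit ball, $B_V$ for that of a subspace $V$, and $\Phi$ for the standard normal distribution function. The vector $\xi$ is standard Gaussian, and $\chi_j$ is its norm in dimension $j$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants, and $C$ denotes such a constant. For a risk level $\eta\in(0,1/4]$, we set
$$\ell=\log(1/\eta),\qquad r_j=\sqrt j+\sqrt{2\log(3/\eta)},$$
so that $\mathbf P(\chi_j\ge r_j)\le\eta/3$. The Gaussian estimates (G1) to (G4) are stated in Appendix A.

### 2.1 The bi-level problem

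We work at a fixed context, which we suppress until Section 7. The goal is to minimize $f(z)$ over decisions $z\in\mathcal Z$ that are *safe*, meaning
$$\mathbf P(g(z,u)\le0)\ge1-\eta .$$
An uncertain objective is handled by an epigraph variable. For a nonempty compact set $\mathcal U\subset\mathbf R^m$, the robust problem $\mathrm{RO}(\mathcal U)$ is
$$\operatorname{val}(\mathcal U)=\min\{f(z)\mid z\in\mathcal Z,\ g(z,u)\le0\ \text{ for all }u\in\mathcal U\}.$$

**Assumption 2.1 (Convexity in the decision).** The set $\mathcal Z\subset\mathbf R^n$ is compact and convex. The functions $f$ and $g$ are continuous, and are convex in $z$.

**Assumption 2.2 (Gaussian data).** We have $u\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Each $g(z,\cdot)$ is a maximum of at most $L$ affine functions, where $L=\infty$ allows any convex function.

Under Assumption 2.2, we change coordinates so that $\mu=0$ and $\Sigma=I$. Large values of $L$ are common. A newsvendor with $p$ products has $L=2^p$, and a norm constraint has $L=\infty$. If $g$ is the value of a recourse problem, then $n$ counts only first-stage variables.

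We call $\mathcal U$ *safe* if $\mathrm{RO}(\mathcal U)$ has a safe optimal solution. Ties are thus broken favorably, which is immaterial when solutions are unique, as Wang et al. (2023) assume. For a class $\mathcal C$ of sets, the learning problem is
$$\text{minimize }\operatorname{val}(\mathcal U)\quad\text{subject to }\mathcal U\in\mathcal C,\ \ \mathcal U\text{ safe}.\tag{1}$$
This is their bi-level problem with no average-case term, posed on the chance constraint as in their Example 2.1. Remark 5.1 explains why we do not use the conditional value-at-risk (CVaR).

### 2.2 The price of a class of sets

We compare four classes:

- **cov:** ellipsoids with $\mathbf P(u\in\mathcal U)\ge1-\eta$.
- **rad:** the ETO sets $\rho B$.
- **cen:** the center-only sets $b+\rho B$.
- **ell:** all ellipsoids $b+AB$, possibly degenerate.

In every class, the parameters may be chosen with full knowledge of the problem.

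**Definition 2.1 (Price).** A decision $z^\star\in\mathcal Z$ is a *$\sigma$-benchmark* if $\mathbf P(g(z^\star,\sigma\xi)<0)\ge1-\eta$. A factor $\sigma\ge1$ is *valid* for $\mathcal C$ if, for every problem satisfying Assumptions 2.1 and 2.2 and every $\sigma$-benchmark $z^\star$, some safe $\mathcal U\in\mathcal C$ has $\operatorname{val}(\mathcal U)\le f(z^\star)$. The *price* $\pi_{\mathcal C}(n,m,L,\eta)$ is the infimum of the valid factors.

The strict inequality is a Slater condition. It changes the probability only if $g(z^\star,\cdot)$ vanishes on an open set. When the optimal cost above the nominal one scales linearly with the noise, as in the 6.6% example, $\sigma$ is an ordinary approximation ratio for that excess cost.

**Theorem 2.1 (The price of ellipsoids).** For all $n\ge2$, $m\ge1$, $3\le L\le\infty$, and $\eta\in(0,1/4]$,
$$
\begin{aligned}
\pi_{\rm cov}&\asymp1+\sqrt{d/\log(d/\eta)}, &\qquad d&=\min\{m,\ L\},\\
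\pi_{\rm rad}&\asymp1+\sqrt{d/\log(1/\eta)}, & d&=\min\{m,\ \log L\},\\
\pi_{\rm cen}&\asymp1+\sqrt{d/\log(1/\eta)}, & d&=\min\{m,\ \log L,\ n\},\\
\pi_{\rm ell}&\asymp1+\sqrt{d/\log(d/\eta)}, & d&=\min\{m,\ \log L,\ \sqrt n\}.
\end{aligned}
$$

For fixed $\eta$ and unrestricted $m$ and $L$, the first two prices are unbounded. The last two are of order $\sqrt n$ and $n^{1/4}/\sqrt{\log n}$. A guarantee independent of $m$ therefore requires both giving up coverage and moving away from the true moments.

The theorem also locates the regimes in which training improves the worst case. The center helps once $\min\{m,\log L\}\gg n$. The shape gives more than a logarithmic improvement already when $\min\{m,\log L\}$ is polynomially larger than $\sqrt n$.

### 2.3 Motivating example

A planner buys one reserve for a large load $u_0$ and another for the pooled overruns of $N$ small loads. The cost is $z_1+z_2$, and the constraints are
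$$u_0\le z_1,\qquad \frac1N\sum_{i=1}^N(u_i)_+\le z_2 .$$
Let $\eta=0.1$ and let $N$ be large, so that the average is close to $1/\sqrt{2\pi}\approx0.399$.

The ETO set gives $z=(\rho,\rho/\sqrt N)$, so it is safe only at a cost of at least $0.39\sqrt N$. The ball with center $(0,\frac12,\dots,\frac12)$ and radius $1.3$ gives $z=(1.3,\ \frac12+1.3/\sqrt N)$. This decision is safe, and its cost tends to $1.8$. The ball contains exponentially little probability, and it does not contain the mean.

## 3 Learning the center

This section uses only Assumption 2.1. We call a family $\mathcal U(\theta)$, $\theta\in W$, of nonempty compact sets *admissible* if three conditions hold. The set $W\subset\mathbf R^N$ is nonempty and compact, the family is continuous in the Hausdorff metric, and some $z^\star\in\mathcal Z$ has $g(z^\star,\cdot)<0$ on every $\mathcal U(\theta)$.

**Lemma 3.1 (Continuity).** For an admissible family and $\varepsilon>0$, the problem $\mathrm{RO}(\mathcal U(\theta))$ with objective $f(z)+\varepsilon\|z\|_2^2$ has a unique solution $z_\varepsilon(\theta)$, which is continuous in $\theta$. If $\varepsilon_i\to0$, $\theta_i\to\theta$, and $z_{\varepsilon_i}(\theta_i)\to y$, then $y$ solves $\mathrm{RO}(\mathcal U(\theta))$.

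*Proof.* The function $\max_{u\in\mathcal U(\theta)}g(z,u)$ is jointly continuous, convex in $z$, and negative at $z^\star$. Every feasible point is thus a limit of strictly feasible points on its segment to $z^\star$, and the feasible set varies continuously with $\theta$. By Berge's maximum theorem, the set of minimizers has a closed graph in $(\theta,\varepsilon)$ for $\varepsilon\ge0$. For $\varepsilon>0$ it is a single point of the compact set $\mathcal Z$, and hence is continuous. ∎

**Theorem 3.1 (Waist inequality; Gromov, 2003; Klartag, 2017, Theorem 1.1).** Let $1\le n\le N$ and let $\phi:\mathbf R^N\to\mathbf R^n$ be continuous. There is a point $y\in\mathbf R^n$ such that
$$\mathbf P(\xi\in\phi^{-1}(y)+rB)\ge\mathbf P(\chi_n\le r)\qquad\text{for all }r>0.$$

We apply this to the map from set parameters to decisions. A large fiber is then a large collection of uncertainty sets with a common solution, and that solution is feasible on their union.

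By a *Gaussian contraction* we mean a random vector $T(\xi)$ with $T$ being 1-Lipschitz. Examples include clipped Gaussians and distributions more log-concave than the standard Gaussian (Caffarelli, 2000).

**Lemma 3.2 (One decision for many sets).** Consider an admissible family, a Gaussian contraction $X\in\mathbf R^N$, and $r>0$. Let $p=\mathbf P(X+rB\not\subseteq W)$. If $W$ is convex, we may instead take $p=\mathbf P(X\notin W)$. If $p<\mathbf P(\chi_n\le r)$, then there are $y\in\mathcal Z$ and a nonempty compact set $F\subseteq W$ such that $y$ solves $\mathrm{RO}(\mathcal U(\theta))$ for every $\theta\in F$, and
$$\mathbf P(X\in F+rB)\ge\mathbf P(\chi_n\le r)-p.\tag{2}$$

*Proof.* Extend $z_\varepsilon$ to a continuous map $\phi:\mathbf R^N\to\mathbf R^n$. In the convex case take $\phi=z_\varepsilon\circ\Pi$, where $\Pi$ is the projection onto $W$. Otherwise use Tietze's theorem.

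Write $X=T(\xi)$, adding unused coordinates so that $\xi$ has dimension at least $n$. Theorem 3.1, applied to $\phi\circ T$, gives a point $y_\varepsilon$. Since $T$ is 1-Lipschitz, with probability at least $\mathbf P(\chi_n\le r)$ there is an $x$ with $\phi(x)=y_\varepsilon$ and $\|X-x\|_2\le r$.

Let $F_\varepsilon=\{\theta\in W\mid z_\varepsilon(\theta)=y_\varepsilon\}$. If $X+rB\subseteq W$, then $x\in F_\varepsilon$. In the convex case, $\Pi x\in F_\varepsilon$, and $\|X-\Pi x\|_2\le r$ whenever $X\in W$. Hence $F_\varepsilon$ satisfies (2). In particular it is nonempty, and $y_\varepsilon\in\mathcal Z$.

By compactness, along some sequence $\varepsilon\to0$ we have $y_\varepsilon\to y$ and $F_\varepsilon\to F$ in the Hausdorff metric. By Lemma 3.1, $y$ is optimal at every $\theta\in F$. For each $\delta>0$, eventually $F_\varepsilon+rB\subseteq F+(r+\delta)B$. Letting $\delta\downarrow0$ gives (2). ∎

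**Theorem 3.2 (The $\chi_n$ radius).** Let Assumption 2.1 hold, let $u$ be a Gaussian contraction, and let $0<\beta<\mathbf P(\chi_n\le\rho)$. Suppose that $z^\star\in\mathcal Z$ satisfies
$$\mathbf P\big(g(z^\star,\cdot)<0\text{ on }u+2\rho B\big)>1-\beta .$$
Then there is a center $b$ for which $\mathrm{RO}(b+\rho B)$ has an optimal solution $y$ with
$$f(y)\le f(z^\star),\qquad \mathbf P(g(y,u)>0)\le\mathbf P(\chi_n>\rho)+\beta .$$

*Proof.* By inner regularity, there is a compact set $W_0$ with $\mathbf P(u\in W_0)\ge1-\beta$ and $g(z^\star,\cdot)<0$ on $W_0+2\rho B$. The family $b+\rho B$, for $b\in W=W_0+\rho B$, is admissible. Apply Lemma 3.2 with $X=u$ and $r=\rho$, so that $p\le\beta$.

The resulting $y$ is feasible for every ball centered in $F$, so $g(y,\cdot)\le0$ on $F+\rho B$. Now (2) bounds its violation probability. Any $b\in F$ works, and $f(y)\le f(z^\star)$ because $z^\star$ is feasible for that ball. ∎

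**Remark 3.1 (Sharpness).** Take $m=n-1$ and $u=\xi$. Minimize $s$ subject to $\|u-w\|_2\le s$, with $0\le s\le R$ and $\|w\|_\infty\le2R$. For large $R$, the point $(s,w)=(R,0)$ meets the hypothesis for any given $\beta$.

If an optimal solution has violation probability below $1/2$, then $w+sB$ contains both $0$ and $b$. So $\|b\|_2\le2R$, and optimality forces $(s,w)=(\rho,b)$. By Anderson's inequality, every center therefore gives a violation probability of at least $\min\{1/2,\mathbf P(\chi_{n-1}>\rho)\}$.

## 4 Learning the shape

We now prove the upper bounds of Theorem 2.1. Let $z^\star$ be a $\sigma$-benchmark and let $K=\{u\mid g(z^\star,\sigma u)<0\}$. This set is open and convex, with $\mathbf P(\xi\in K)\ge1-\eta$. Let $\|\cdot\|_K$ be the seminorm whose open unit ball is $K\cap(-K)$. Then
$$\|u\|_K<\sigma\quad\Longrightarrow\quad g(z^\star,u)<0.\tag{3}$$
It thus suffices to find a safe set on which $\|\cdot\|_K<\sigma$. All the estimates below are uniform in $K$.

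**Lemma 4.1 (Geometry of the benchmark).** Let $E$ be the orthogonal complement of the kernel of $\|\cdot\|_K$.

(a) We have $\dim E\le\min\{m,L\}$ and $\|u\|_K\lesssim\|u\|_2/\sqrt\ell$. Moreover, $\mathbf E\|\xi\|_K\le2$ and $\mathbf P(\|\xi\|_K>C)\le\eta/3$.

(b) For every $d\ge1$, there is a subspace $V\subseteq E$ of dimension at most $\sqrt d$ such that $\|u\|_K\le\lambda\|u\|_2$ on $V^\perp$, where $\lambda=C/\sqrt{\log(d/\eta)}$.

The proof is in Appendix B.

### 4.1 Radius and center

The ball $r_mB$ has coverage. For the ball of radius $\rho=\sqrt{2\log(L/\eta)}$, every affine piece $a^Tu-s$ of a robustly feasible decision has $s\ge\rho\|a\|_2$, so it is positive with probability at most $\eta/L$. In both cases every robustly feasible decision is safe. Lemma 4.1(a) and (3) then give the bound on $\pi_{\rm rad}$, which also bounds $\pi_{\rm cen}$.

Next let $\rho=r_n$, and let $\sigma$ be a large enough multiple of $1+\sqrt{n/\ell}$. By Lemma 4.1(a), with probability at least $1-\eta/3$ we have $\|\cdot\|_K<\sigma$ on $\xi+2\rho B$. Theorem 3.2 with $\beta=\eta/2$ gives a safe ball of value at most $f(z^\star)$. This completes the bound on $\pi_{\rm cen}$.

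### 4.2 Shapes from coverage and union bounds

Comparing support functions shows that, for $S=A_1B+\dots+A_sB$,
$$S\ \subseteq\ \widehat S:=\Big(s\sum_{i=1}^sA_iA_i^T\Big)^{1/2}B\ \subseteq\ \sqrt s\,S.\tag{4}$$
So we may design a sum of at most three ellipsoids and lose only a constant.

Given $d\ge1$, take $V$ and $\lambda$ from Lemma 4.1(b), and set
$$j=\lfloor\sqrt d\rfloor,\qquad \Delta=1+\sqrt{d/\log(d/\eta)}.$$
Since $\log(d/\eta)\le\ell(1+\log d)\le2\ell\sqrt d$, we have $r_j/\sqrt\ell\lesssim\Delta$. Consequently,
$$\|\cdot\|_K\lesssim\Delta\ \text{ on }\ r_jB_V+\rho B_{V^\perp}\qquad\text{whenever }\rho\lesssim\sqrt d+\sqrt\ell.\tag{5}$$

For $d=\min\{m,L\}$, take $S=r_jB_V+r_dB_{E\cap V^\perp}+r_mB_{E^\perp}$. This set has probability at least $1-\eta$, and its last summand lies in the kernel of the seminorm. By (4) and (5), $\pi_{\rm cov}\lesssim\Delta$. This also proves the bound on $\pi_{\rm ell}$ when its minimum is attained at $m$.

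For $d=\log L$, take $S=r_jB_V+\rho B_{V^\perp}$ with $\rho=\sqrt{2\log(2L/\eta)}$. Let $P$ and $Q$ project onto $V$ and $V^\perp$. Every piece of a decision feasible on $S$ has $s\ge r_j\|Pa\|_2+\rho\|Qa\|_2$. With probability at least $1-\eta$, we have $\|P\xi\|_2\le r_j$ and $a^TQ\xi\le\rho\|Qa\|_2$ for all pieces. The decision is therefore safe, and again $\pi_{\rm ell}\lesssim\Delta$.

### 4.3 The fourth-root bound

It remains to treat $d=\sqrt n<m$. The idea is to let the ellipsoid contain $k$ free points instead of one. The waist inequality controls their total squared distance to a fiber by about $n$, so each point needs a ball of radius only about $\sqrt{n/k}$. Enclosing $k$ points costs about $\sqrt k$, and the two terms balance at $k=\sqrt n$.

Set
$$k=\lceil\sqrt n\rceil,\qquad s=\sqrt{8n/k},\qquad \rho=s+1+\sqrt{2\ell}.$$
For a matrix $G$ with $k$ columns in $V^\perp$, let
$$S(G)=r_jB_V+\rho B_{V^\perp}+GB,\qquad \mathcal U(G)=\widehat{S(G)} .$$
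We equip these matrices with the Frobenius norm. Let $X$ be the standard Gaussian element of this space, with columns $X_1,\dots,X_k$.

**Step 1, cost.** Jensen's inequality gives $\mathbf E\|X_1\|_K\le\mathbf E\|\xi\|_K\le2$. By (G3),
$$\mathbf E\max_{v\in B}\|Xv\|_K\lesssim1+\lambda\sqrt k\lesssim\Delta .$$
By Markov's inequality, for large enough $C$ and $R$, the compact convex set
$$W=\Big\{G\ \Big|\ \max_{v\in B}\|Gv\|_K\le C\Delta,\ \ \|G\|_F\le R\Big\}$$
has $\mathbf P(X\notin W)\le1/4$. Since $\rho\lesssim\sqrt d+\sqrt\ell$, (4) and (5) give $\|\cdot\|_K\lesssim\Delta$ on $\mathcal U(G)$ for every $G\in W$.

Let $\sigma$ be a large enough multiple of $\Delta$. By (3), the family is admissible, and each of its sets has value at most $f(z^\star)$.

**Step 2, a common solution.** We have $\mathbf P(\chi_n\le2\sqrt n)\ge3/4$. The convex case of Lemma 3.2 gives a decision $y$ and a compact set $F\subseteq W$ such that $y$ solves $\mathrm{RO}(\mathcal U(G))$ for all $G\in F$, and
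$$\mathbf P\big(\operatorname{dist}(X,F)^2\le4n\big)\ge1/2 .$$

**Step 3, from matrices to columns.** Let $D\subset V^\perp$ be the compact set of all columns of matrices in $F$. Then
$$\sum_{i=1}^k\operatorname{dist}(X_i,D)^2\le\operatorname{dist}(X,F)^2 .$$
On the event of Step 2, at least $k/2$ columns are therefore within distance $s$ of $D$. The columns are identically distributed, so taking expectations gives $\mathbf P(X_1\in D+sB_{V^\perp})\ge1/4$. Since $\Phi^{-1}(1/4)>-1$, (G1) yields
$$\mathbf P(X_1\in D+\rho B_{V^\perp})\ge\Phi(\sqrt{2\ell})\ge1-\eta/2 .$$

**Step 4, safety.** Each column of $G$ lies in $GB$, and $y$ is feasible on $S(G)$ for every $G\in F$. Hence $g(y,\cdot)\le0$ on $r_jB_V+D+\rho B_{V^\perp}$. This set has probability at least $1-\eta/3-\eta/2$.

Every $\mathcal U(G)$ with $G\in F$ is thus safe, which completes the upper bounds. ∎

The proof also describes the geometry. The optimal order is attained by a centered ellipsoid for which $AA^T$ is a multiple of the identity plus a matrix of rank $O(\sqrt n)$.

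## 5 Where a decision-focused set cannot help

We prove the lower bounds of Theorem 2.1 with linear programs in which part of the decision tracks the uncertainty set and forces it to have coverage.

The bounds are trivial for $d<4$, so let $d\ge4$ and $q=\lfloor d/2\rfloor$. The constraints involve only $q$ coordinates. Projection preserves each class, so we may take $u\in\mathbf R^q$.

Let $\mathcal A$ be a $1/2$-net of the unit sphere with at most $5^q$ points, and let $\nu(v)=\max_{a\in\mathcal A}a^Tv$. Then
$$\|v\|_2/2\le\nu(v)\le\|v\|_2 .$$
The problems that use $\nu$ have at most $5^q+2q\le e^{2q}\le L$ pieces. In each case, $\sigma$ denotes a valid factor for the class considered.

### 5.1 Radius and center

Let $R\ge\sigma r_q$. Consider the problem in $q+2\le n$ variables
$$
\begin{array}{ll}
\text{minimize}&t+(r_1/r_q)\,s\\
\text{subject to}&|u_1|\le t,\quad \nu(u-w)\le s\quad\text{for all }u\in\mathcal U,\\
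&t,s\in[0,R],\quad\|w\|_\infty\le4R.
\end{array}
$$
The point $(t,s,w)=(\sigma r_1,\sigma r_q,0)$ is a $\sigma$-benchmark of cost $2\sigma r_1$.

Let $(t,s,w)$ be a safe optimal solution for $b+\rho B$. Feasibility gives $t\ge\rho$ and $s\ge\rho+\nu(b-w)$. The convex set $\{u\mid\nu(u-w)\le s\}$ has probability above $1/2$, so it contains $0$. Thus $\|w\|_2\le2R$ and $\|b-w\|_2\le2R$, which gives $\|b\|_2\le4R$.

It follows that $(t,\rho,b)$ is feasible, and optimality forces $s=\rho$. Safety now implies $\mathbf P(\|\xi-w\|_2\le2\rho)\ge3/4$, so $q\le32\rho^2$ by (G4).

Every safe ball therefore costs at least $\sqrt{q/32}$. Hence $2\sigma r_1\ge\sqrt{q/32}$, that is, $\sigma\gtrsim\sqrt{d/\ell}$. For the radius class, fix $w=0$. The same argument with $b=0$ then uses only two variables.

### 5.2 Coverage and shape

**Lemma 5.1 (Thin directions).** If an ellipsoid $\mathcal U$ lies in $[-t,t]^q$, then some orthogonal projection $\Pi$ of rank at least $q/2$ satisfies $\|\Pi u\|_2\le2t$ on $\mathcal U$.

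*Proof.* Write $\mathcal U=b+AB$ and $H=[\,b\ \ A\,]$, so that $\mathcal U\subseteq\sqrt2\,HB$. Row $i$ of $H$ has norm at most $|b_i|+\|A^Te_i\|_2\le t$. Hence $\operatorname{tr}HH^T\le qt^2$, and at least $q/2$ eigenvalues of $HH^T$ are at most $2t^2$. Project onto the span of their eigenvectors. ∎

Let $t^\star=\sigma\sqrt{2\log(2q/\eta)}$ and $R\ge t^\star$, so that $\mathbf P(\|\sigma\xi\|_\infty<t^\star)\ge1-\eta$.

For the coverage class, minimize $t\in[0,R]$ subject to $\|u\|_\infty\le t$. There are $2q\le L$ pieces, and $t^\star$ is a benchmark. If $\mathcal U\subseteq[-t,t]^q$ has coverage, Lemma 5.1 and (G4) give $q/2\le32t^2$. Thus $t^\star\ge\sqrt q/8$, as required.

For general ellipsoids, consider the problem in $q^2+1\le n$ variables
$$
\begin{array}{ll}
\text{minimize}&t-\operatorname{tr}(Y)/(2q)\\
\text{subject to}&\|u\|_\infty\le t,\quad\nu(Yu)\le1\quad\text{for all }u\in\mathcal U,\\
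&t\in[0,R],\quad Y\in[-1,1]^{q\times q}.
\end{array}
$$
The point $(t^\star,0)$ is a $\sigma$-benchmark. Let $(t,Y)$ be a safe optimal solution for some ellipsoid. Safety gives $\mathbf P(|\xi_1|\le t)\ge3/4$, so $t>1$.

With $\Pi$ from Lemma 5.1, the point $(t,\Pi/(2t))$ is feasible. Optimality therefore gives $\operatorname{tr}Y\ge q/(4t)$. On the other hand, safety gives $\mathbf P(\|Y\xi\|_2\le2)\ge3/4$, so $\|Y\|_F^2\le32$ by (G4). Combining the two,
$$\frac q{4t}\le\operatorname{tr}Y\le\sqrt q\,\|Y\|_F\le\sqrt{32q}.$$
Hence $t\ge\sqrt q/23$, and the cost is at least $t-1/2\ge\sqrt q/46$. This gives $t^\star\ge\sqrt q/46$, that is, $\sigma\gtrsim\sqrt{d/\log(d/\eta)}$. The proof of Theorem 2.1 is complete. ∎

These examples also bound plain cost ratios. Every safe set costs at least a multiple of $\sqrt q$, while the benchmarks with $\sigma=1$ are safe decisions. The exponential number of pieces serves only to keep the problems linear. With $\nu=\|\cdot\|_2$, the same proofs apply to second-order cone programs of polynomial size.

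**Remark 5.1 (CVaR has no finite price).** Suppose that safety and benchmarks were defined by $\mathrm{CVaR}(g,\eta)\le0$. Take $m=1$, $(t,y)\in[0,R]\times[0,1]$, $f=t-y$, and
$$g=\max\{u-t,\ My(u-R)-1\}.$$
Some $(t_\sigma,0)$ is a $\sigma$-benchmark, with $t_\sigma$ independent of $M$ and $R$. Let $R>t_\sigma+1$. Any set of value at most $t_\sigma$ lies in $(-\infty,R)$, so its solution has $y=1$. For large $M$, this gives $\mathrm{CVaR}(g,\eta)\ge\mathbf Eg>0$ for every $t\in[0,R]$. Thus no class of uncertainty sets has a finite price under CVaR.

## 6 Guarantees without a distributional assumption

Suppose now that we are given a compact convex set $K$ whose coverage is known, for instance from conformal calibration. An ellipsoid that contains $K$ may have to be larger by a factor $\sqrt m$. We show that an ellipsoid can pass on the protection of $K$ without containing it.

**Theorem 6.1 (A decision-focused John theorem).** Let Assumption 2.1 hold, let $K\subset\mathbf R^m$ be nonempty, compact, and convex, and let
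$$K^+=K+\frac{\sqrt{n+1}-1}{2}\,(K-K).$$
Suppose that some $z^\star\in\mathcal Z$ has $g(z^\star,\cdot)<0$ on $K^+$. Then there are points $u_0,\dots,u_n\in K$ such that the ellipsoid
$$\mathcal U=\Big\{\sum_{i=0}^nw_iu_i\ \Big|\ \mathbf 1^Tw=1,\ \|w\|_2\le1\Big\}$$
lies in $K^+$, and $\mathrm{RO}(\mathcal U)$ has an optimal solution $y$ with $g(y,\cdot)\le0$ on $K$.

If $K=-K$, then $K^+=\sqrt{n+1}\,K$. For every factor $1\le\sigma<\sqrt n-1$, there is a problem that is strictly feasible on $\sigma K$, with $K$ symmetric, for which no ellipsoid has a solution feasible on $K$.

In particular, $f(y)\le\operatorname{val}(K^+)$, and $y$ is safe under every distribution that gives $K$ probability at least $1-\eta$.

Helly's theorem would give an ellipsoid of similar size with value at least $\operatorname{val}(K)$. It would not make the solution feasible on $K$, because the solution moves when a simplex is enlarged to an ellipsoid. The proof in Appendix C handles this with a fixed-point argument.

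## 7 A contextual set in closed form

The preceding proofs show that good sets exist, and so bound the global optimum of (1). If we accept a feasibility tolerance and a logarithmic loss, sampling can replace the topological argument.

**Assumption 7.1 (Covering number).** There are a continuous tolerance $\delta:\mathbf R^m\to[0,\infty)$ and a set $\mathcal Z_0\subseteq\mathcal Z$ of at most $e^H$ points with the following property. Each $z\in\mathcal Z$ has a $z'\in\mathcal Z_0$ such that $|g(z,u)-g(z',u)|\le\delta(u)/2$ for all $u$.

For example, suppose that $\mathcal Z\subseteq RB$ and that $g(\cdot,u)$ is $\Lambda(1+\|u\|_2)$-Lipschitz. Then the assumption holds with $\delta(u)=\delta_0(1+\|u\|_2)$ and $H=n\log(1+4R\Lambda/\delta_0)$. The next result does not need convexity in $z$. It therefore also covers binary decisions, with $H=n\log2$ and $\delta=0$.

**Theorem 7.1 (Closed-form set).** Let Assumptions 2.2 and 7.1 hold, and let $\beta\in(0,1/2)$. Set $k=\lceil\sqrt{H+\log(1/\beta)}\,\rceil$ and $\rho=\sqrt{2k}+\sqrt{2\ell}$. For independent standard Gaussian vectors $\xi_1,\dots,\xi_k$, let
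$$\mathcal U=AB,\qquad A=\Big(2\rho^2I+2\sum_{i=1}^k\xi_i\xi_i^T\Big)^{1/2}.$$

(a) With probability at least $1-\beta$, every feasible point $z$ of $\mathrm{RO}(\mathcal U)$ satisfies $\mathbf P(g(z,u)\le\delta(u))\ge1-\eta$.

(b) Let $\sigma=C\big(1+\sqrt{(k+\log(1/\beta))/\ell}\big)$. Any fixed $\sigma$-benchmark is feasible for $\mathrm{RO}(\mathcal U)$ with probability at least $1-\beta$.

The proof is in Appendix D. For fixed $\eta$ and $\beta$, the factor is $O(1+H^{1/4})$.

The matrix $A$ depends on the problem only through $H$, so one draw can serve all contexts. Suppose that $u=\mu(x)+\Sigma(x)^{1/2}\xi$ with $\xi$ independent of the context $x$, and that $H$ is uniform in $x$. Take
$$b(x)=\mu(x),\qquad A(x)=\Sigma(x)^{1/2}A .$$
By Fubini's theorem, the expected fraction of contexts at which (a) or (b) fails is at most $2\beta$, whatever the dimension of $x$. If $\mu$ and $\Sigma^{1/2}$ are affine in $x$, these maps belong to the linear class of Wang et al. (2023), and can be used to initialize their training.

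## 8 Conclusions and discussion

We have determined the worst-case conservatism of ellipsoidal uncertainty sets under Gaussian data. It can grow with the dimension of the uncertainty for ETO sets and for sets with coverage. For decision-focused sets it is bounded in terms of the number of decisions, with exponent $1/2$ for the center and $1/4$ for the shape. A low-rank perturbation of the covariance attains the best order, and a random perturbation nearly does.

These are worst-case statements with unoptimized constants, and they do not predict the gain on a particular instance. The Gaussian results assume known moments, and we have not treated an outer objective that differs from the inner one. The set of Section 7 is cheap to construct, but solving the robust problem over it is efficient only when $g$ is tractable over ellipsoids. It remains open whether the sets of Theorems 3.2 and 6.1 can be found with polynomially many robust solves.

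## Appendix A. Gaussian estimates

The first three facts are standard (Vershynin, 2018, Sections 5.2, 7.4, and 8.7; Ledoux, 2001). We also use $1-\Phi(t)\le e^{-t^2/2}/2$ for $t\ge0$.

**(G1) Isoperimetry and concentration.** For a Borel set $D$ and $t\ge0$,
$$\mathbf P(\xi\in D+tB)\ge\Phi\big(\Phi^{-1}(\mathbf P(\xi\in D))+t\big).$$
For $\lambda>0$, a $\lambda$-Lipschitz function of $\xi$ exceeds its mean by $\lambda t$ or more with probability at most $e^{-t^2/2}$.

**(G2) Sudakov's inequality.** If $a_1,\dots,a_j$ are pairwise at distance at least $\delta$, then $\mathbf E\max_ia_i^T\xi\gtrsim\delta\sqrt{\log j}$.

**(G3) Chevet's inequality.** If a seminorm satisfies $\|u\|\le\lambda\|u\|_2$, and $X$ has $k$ independent standard Gaussian columns, then $\mathbf E\max_{v\in B}\|Xv\|\lesssim\mathbf E\|X_1\|+\lambda\sqrt k$.

**(G4) Small balls.** If $\mathbf P(\|Y\xi-w\|_2\le s)\ge3/4$, then $\|Y\|_F^2\le8s^2$.

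To prove (G4), we may take $w=0$, since by Anderson (1955) translating a symmetric convex set cannot increase its measure under a centered Gaussian. Let $Y\ne0$ and $\zeta=\|Y\xi\|_2^2$. Then $\mathbf E\zeta=\|Y\|_F^2$ and $\mathbf E\zeta^2\le3(\mathbf E\zeta)^2$. The Paley–Zygmund inequality gives
$$\mathbf P(\zeta>\mathbf E\zeta/8)\ge(7/8)^2/3>1/4,$$
so $s^2>\mathbf E\zeta/8$.

## Appendix B. Proof of Lemma 4.1

**Part (a).** Let $\tau=\Phi^{-1}(1-\eta)$, so that $\tau>2/3$ and $\tau\asymp\sqrt\ell$. If $u\notin K$, a separating halfspace gives $\Phi(\|u\|_2)\ge\mathbf P(\xi\in K)\ge1-\eta$. Thus $K$ contains the open ball of radius $\tau$, and $\|u\|_K\le\|u\|_2/\tau$.

By symmetry, $\mathbf P(\|\xi\|_K\le1)\ge1-2\eta\ge1/2$. Then (G1) gives
$$\mathbf P(\|\xi\|_K>1+t/\tau)\le1-\Phi(t).$$
Integrating yields $\mathbf E\|\xi\|_K\le1+1/(\sqrt{2\pi}\,\tau)\le2$. Taking $t=\sqrt{2\log(3/\eta)}$ yields the tail bound. If $L$ is finite, the seminorm vanishes on the vectors orthogonal to the $L$ constraint normals, so $\dim E\le L$.

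**Part (b).** Write $\|u\|_K=\max_{a\in T}a^Tu$, where the polar set $T\subset E$ is compact and has radius at most $1/\tau$. Let $j=\lfloor\sqrt d\rfloor$. Choose $a_1,\dots,a_{j+1}\in T$ successively, each as far as possible from the span of its predecessors.

These distances are nonincreasing. If $\delta$ is the last one, the points are therefore pairwise at distance at least $\delta$. By (G2) and part (a), $\delta^2\log(j+1)\lesssim1$. Also $\delta\le1/\tau$ and $j+1\ge\sqrt d$, so $\delta^2\log(d/\eta)\lesssim1$.

Let $V=\operatorname{span}(a_1,\dots,a_j)$. Every point of $T$ is within $\delta$ of $V$, so $\|u\|_K\le\delta\|u\|_2$ on $V^\perp$. ∎

## Appendix C. Proof of the distribution-free guarantee

We prove Theorem 6.1.

**Containment.** Let $\mathcal U(\theta)$ be the ellipsoid defined by $\theta=(u_0,\dots,u_n)\in K^{n+1}$. It contains each $u_i$. The negative entries of a vector $w$ in its definition have total mass
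$$s=\frac{\|w\|_1-1}2\le\frac{\sqrt{n+1}-1}2 .$$
Hence $\sum_iw_iu_i=a+s(a-a')$ for some $a,a'\in K$. So $\mathcal U(\theta)\subseteq K^+$, and the family is admissible.

**A fixed point.** Suppose that, for every $\theta$, every optimal solution lies in the relatively open set
$$O=\{z\in\mathcal Z\mid g(z,a)>0\text{ for some }a\in K\}.$$
By Lemma 3.1 and compactness, there is an $\varepsilon>0$ for which the compact set $\mathcal Y=z_\varepsilon(K^{n+1})$ lies in $O$. By the Lebesgue number lemma, there is a $\delta>0$ such that each cube $Q$ of side at most $\delta$ that meets $\mathcal Y$ has a point $a(Q)\in K$ with $g(\cdot,a(Q))>0$ on $Q\cap\mathcal Y$.

We use a classical cover from dimension theory (see Ostrand, 1965). Let $h=1/(2n+2)$. For $i=0,\dots,n$, let $\mathcal Q_i$ consist of the pairwise disjoint closed cubes
$$\delta\Big(v+\frac{i}{n+1}\mathbf 1+[h,1-h]^n\Big),\qquad v\in\mathbf Z^n .$$
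The family $\mathcal Q_i$ misses a point $z$ only if some coordinate of $z/\delta$ is at distance less than $h$ from $i/(n+1)+\mathbf Z$. Each of the $n$ coordinates has this property for at most one $i$. The $n+1$ families therefore cover $\mathbf R^n$.

Finitely many cubes of $\mathcal Q_i$ meet $\mathcal Y$. Tietze's theorem, followed by projection onto $K$, gives a continuous map $T_i:\mathbf R^n\to K$ that equals $a(Q)$ on each such cube $Q$. By Brouwer's theorem, the map
$$\theta\mapsto\big(T_0(z_\varepsilon(\theta)),\dots,T_n(z_\varepsilon(\theta))\big)$$
has a fixed point $\theta=(u_0,\dots,u_n)$.

The point $z_\varepsilon(\theta)$ lies in some $Q\in\mathcal Q_i$. Then $u_i=a(Q)$, so $g(z_\varepsilon(\theta),u_i)>0$. This contradicts feasibility on $\mathcal U(\theta)$, which contains $u_i$.

**Sharpness.** Let $K$ be the unit $\ell_1$ ball of $\mathbf R^n$, and let $s=\sqrt n-1$. Minimize $\mathbf 1^Tz$ over $[0,s]^n$ subject to $|u_j|\le z_j$ for all $j$ and $\|u\|_1\le s$. The point $s\mathbf 1$ is strictly feasible on $\sigma K$ for every $\sigma<s$.

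Suppose that $b+AB$ has a solution feasible on $K$. Then $b+AB\subseteq sK$ and $z_j=|b_j|+\|A^Te_j\|_2\ge1$ for all $j$. The inclusion gives $\|b\|_1\le s$, and $\|A^Tv\|_2\le s$ for every sign vector $v$. Averaging the square over $v$ gives $\|A\|_F\le s$. Therefore
$$n\le\|b\|_1+\sqrt n\,\|A\|_F\le s(1+\sqrt n)=n-1,$$
a contradiction. ∎

## Appendix D. Proof of the closed-form guarantee

We prove Theorem 7.1. Let $G=[\xi_1\ \cdots\ \xi_k]$. By (4),
$$\rho B+GB\ \subseteq\ \mathcal U\ \subseteq\ \sqrt2\,(\rho B+GB).$$

**Safety.** For $z'\in\mathcal Z_0$, let $D(z')=\{u\mid g(z',u)>\delta(u)/2\}$. Call $z'$ *bad* if $\mathbf P(\xi\in D(z'))>\eta$. Since $\Phi^{-1}(\eta)\ge-\sqrt{2\ell}$, (G1) shows that a bad point satisfies
$$\mathbf P(\xi\notin D(z')+\rho B)\le1-\Phi(\sqrt{2k})\le e^{-k}.$$
All $k$ balls $\xi_i+\rho B\subseteq\mathcal U$ thus miss $D(z')$ with probability at most $e^{-k^2}\le\beta e^{-H}$. By a union bound, with probability at least $1-\beta$ the set $\mathcal U$ meets $D(z')$ for every bad $z'$.

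On this event, let $z$ be robustly feasible, and let $z'$ be its neighbor from Assumption 7.1. Then $g(z',\cdot)\le\delta/2$ on $\mathcal U$, so $z'$ is not bad. Outside $D(z')$ we have $g(z,\cdot)\le\delta$, which proves (a).

**Cost.** Let $K$ be the set associated with the benchmark in Section 4. By Lemma 4.1(a), the function $G\mapsto\max_{v\in B}\|Gv\|_K$ is $(C/\sqrt\ell)$-Lipschitz. By (G3), its mean is at most $C(1+\sqrt{k/\ell})$. Hence (G1) gives, with probability at least $1-\beta$,
$$\max_{u\in\mathcal U}\|u\|_K\lesssim1+\frac{\rho+\sqrt k+\sqrt{\log(1/\beta)}}{\sqrt\ell}\lesssim1+\sqrt{\frac{k+\log(1/\beta)}{\ell}} .$$
Together with (3), this proves (b). ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176.

Ben-Tal, A., El Ghaoui, L., and Nemirovski, A. (2009). *Robust Optimization*. Princeton University Press.

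Bertsimas, D., Gupta, V., and Kallus, N. (2018). Data-driven robust optimization. *Mathematical Programming*, 167:235–292.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46.

Chen, S., Zhou, W., and Zhu, S. (2026). Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506.

Chenreddy, A. and Delage, E. (2024). End-to-end conditional robust optimization. In *Conference on Uncertainty in Artificial Intelligence*, pages 736–748.

Erdoğan, E. and Iyengar, G. (2006). Ambiguous chance constrained problems and robust optimization. *Mathematical Programming*, 107:37–61.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13:178–215.

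Hong, L. J., Huang, Z., and Lam, H. (2021). Learning-based robust optimization: procedures and statistical guarantees. *Management Science*, 67:3447–3467.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience.

Klartag, B. (2017). Convex geometry and waist inequalities. *Geometric and Functional Analysis*, 27:130–164. arXiv:1608.04121.

Kurtz, J. and Van Parys, B. P. G. (2026). Globalized adversarial regret optimization: robust decisions with uncalibrated predictions. arXiv:2603.25948.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lubin, M., Bienstock, D., and Vielma, J. P. (2015). Two-sided linear chance constraints and extensions. arXiv:1507.01995.

Luedtke, J. and Ahmed, S. (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19:674–699.

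Nemirovski, A. and Shapiro, A. (2006). Scenario approximations of chance constraints. In *Probabilistic and Randomized Methods for Design under Uncertainty*, pages 3–47. Springer.

Ostrand, P. A. (1965). Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the AMS*, 71:619–622.

Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.

Stratigakos, A., Wen, H., Spyrou, E., and Pinson, P. (2026). Decision-calibrated prediction sets for robust power system operations. arXiv:2606.02081.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, I., Van Parys, B., and Stellato, B. (2023). Learning decision-focused uncertainty sets in robust optimization. arXiv:2305.19225, revised version.

Yeh, C., Christianson, N., Wu, A., Wierman, A., and Yue, Y. (2025). End-to-end conformal calibration for optimization under uncertainty. *Transactions on Machine Learning Research*.
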